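# Solving Strongly Convex and Smooth Stackelberg Games Against an Arbitrary No-Regret Follower: The Optimal Rate Is Subpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who does not know the follower's cost can solve a strongly convex and smooth Stackelberg game quickly if the follower supplies accurate responses on request. We ask what she can do if she knows only that he is a learner, with external regret $O(t^a)$ at every time $t$ for a known $a<1$. We assume bounded leader actions, smooth strongly convex objectives for both players, and a best response with Lipschitz derivative. If the players have $n$ and $m$ variables, we prove that the minimax error after $T$ rounds is
$$\exp\Big(-\Theta\Big(\sqrt{\log T/\min\{n,m\}}\Big)\Big)$$
for all large $T$, with constants independent of the dimensions. The same rate governs the leader's average cost. Hence the game is learnable, but no polynomial rate holds uniformly, even in dimension one. For $a\ge1/2$, this remains true if the follower must act without seeing the leader's current action. A bounded sensitivity condition restores a polynomial rate. Under a rank and smoothness condition, a feedback strategy needs only polynomially many rounds in $n$ when $m$ and the accuracy are fixed.

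## I. Introduction

In pricing, incentive design, and human-robot interaction, a leader must choose an action for a follower whose cost she does not know. Methods that differentiate the follower's cost, such as [2], are then unavailable. Li and Han [1] showed that observed responses can replace a model. If every response is within a small distance $\varepsilon$ of the best response, and a bounded sensitivity condition holds, their finite-difference method converges linearly to a neighborhood of the optimum. One of their aims was to cover followers with unknown learning dynamics. A learner, however, need not produce an accurate response when asked.

Polynomial guarantees against learning followers usually require the follower to adapt afresh whenever the leader changes her action. Zrnic et al. [3] assume no regret within each epoch, Maheshwari et al. [4] assume convergence from any initial point, and Haghtalab et al. [5] assume calibration on every time interval. The basic guarantee of online learning, small regret over the whole history, is weaker. A follower who has done better than every fixed action can spend this surplus on misleading responses.

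Ordinary no-regret followers have been studied mainly in finite games. A leader who knows the payoffs can approach the Stackelberg value [6]. For unknown payoffs, Brown, Schneider, and Vodrahalli [7], the closest work to ours, simulate best-response queries by holding each action for a geometrically growing time. They also give games with $M$ actions that take $\exp(\Omega(M))$ rounds against mean-based learners. Ananthakrishnan et al. [9] prove a lower bound exponential in the inverse accuracy against fictitious play, in games whose size grows with that inverse. Zhang et al. [8] prove an impossibility result when nothing beyond sublinear regret is known. These obstructions rely on finite games with discontinuous best responses, so one might expect them to disappear in the well-conditioned setting of [1]. We show that they do not, and we find the exact order of the rate.

*Contribution.* Let $d=\min\{n,m\}$, and let $T(\eta)$ be the number of rounds needed to find an $\eta$-optimal action in the worst case. Under the assumptions of Section II, which do not include bounded sensitivity, we prove the following.

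1. For all $n,m$ and all $\eta$ below a constant,
$$c\,d\log^2\tfrac1\eta\ \le\ \log T(\eta)\ \le\ C\,d\log^2\tfrac1\eta+C\,n\log(2n)\log\tfrac1\eta .$$
The lower bound holds for randomized leaders and followers whose regret never exceeds $1$.
2. For large $T$, the leader's minimax cumulative excess cost is $T\exp(-\Theta(\sqrt{\log T/d}))$, whereas knowing the follower's cost gives $O(T^{(1+a)/2})$. For $a\ge1/2$, this holds even if the follower sees only past actions.
3. Under the bounded sensitivity condition of [1], $T(\eta)\le(2n)^{Cn}\eta^{-C}$.
4. If $m<n$, the derivative of the best response has full rank, and the follower's cost has a Lipschitz mixed derivative, then $T(\eta)\le(n/\eta)^{Cm\log(1/\eta)}$. The leader achieves this by using feedback to keep the follower still while she explores.

Applying the simulation of [7] to finite differences puts $n$ in the leading term of item 1 and is exponential in $n$ in item 4.

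## II. Background: Stackelberg Games

The leader chooses $x$ in the closed unit ball $X\subset\mathbb R^n$, and the follower chooses $y\in\mathbb R^m$. Their costs are $f_1(x,y)$ and $f_2(x,y)$. The leader knows $f_1$ but not $f_2$, and wants to solve
$$\min_{x\in X}\ f(x)\triangleq f_1(x,r(x)),\qquad r(x)=\arg\min_y f_2(x,y).$$
We write $x^\star$ and $f^\star$ for the solution and the optimal value, and $D_jf_i$ for the gradient of $f_i$ in its $j$-th argument. Norms are Euclidean or induced. Fix $L\ge10$ and $a\in[0,1)$, both known to the leader. The positive constants $c,C,C_1,\dots$ depend only on $L$ and $a$, and $c,C$ may change from line to line.

**Assumption 1.** $f_1$ is continuously differentiable. For $x\in X$, the maps $D_1f_1(x,\cdot)$ and $D_2f_1(x,\cdot)$ are $L$-Lipschitz, and $\|D_2f_1(x,r(x))\|\le L$.

**Assumption 2.** On $X$, $\|Dr\|\le L$ and $Dr$ is $L$-Lipschitz.

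**Assumption 3.** $f$ is $(1/L)$-strongly convex and $L$-smooth on $X$, and $\|x^\star\|\le1/2$.

**Assumption 4.** $f_2(x,\cdot)$ is $(1/L)$-strongly convex and $L$-smooth for each $x\in X$.

Assumptions 1–3 are those of [1] on a bounded domain, with a plain bound on $D_2f_1$ in place of bounded sensitivity. Assumption 4 relates the follower's cost to his distance from the best response.

In round $t$, the leader plays $x_t$ and observes the follower's action $y_t$.

**Definition 1.** A follower is *no-regret* if, on every run against every leader,
$$\sum_{s\le t}f_2(x_s,y_s)-\min_y\sum_{s\le t}f_2(x_s,y)\le Lt^a\qquad\text{for all }t\ge1. \tag{1}$$
He may see $x_t$ before choosing $y_t$. He is *blind* if he uses only earlier rounds.

After $T$ rounds, the leader outputs $\hat x\in X$. Define
$$E_T=\inf\sup\ \mathbb E\,[f(\hat x)-f^\star],\qquad V_T=\inf\sup\ \mathbb E\Big[\frac1T\sum_{t\le T}f_1(x_t,y_t)-f^\star\Big].$$
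The infima are over randomized leader strategies. The suprema are over games satisfying Assumptions 1–4 and no-regret followers. Let $T(\eta)=\min\{T:E_T\le\eta\}$. When a statement restricts the games or the followers, the suprema are restricted accordingly.

## III. Proposed Framework

Section III-A extracts inexact best responses from a no-regret follower and bounds the time this takes. Section III-B uses them to estimate gradients.

### A. Inexact Best Responses from a No-Regret Follower

The leader plays $0$ in round 1. If a procedure starts after round $t$ and ends with round $t'$, we call $\log(t'/t)$ its *price*. The logarithm of the total number of rounds is the sum of the prices. Define
$$\sigma_t(y)=\Big(\frac1t\sum_{s\le t}\|r(x_s)-y\|^2+t^{a-1}\Big)^{1/2}.$$
This function is 1-Lipschitz in $y$, and $\sigma_t(r(x))\le3L$ for all $x\in X$. By Assumption 4,
$$\tfrac1{2L}\|y-r(x)\|^2\le f_2(x,y)-f_2(x,r(x))\le\tfrac L2\|y-r(x)\|^2 .$$
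Combining this with (1) gives, for every $y$,
$$\sum_{s\le t}\|y_s-r(x_s)\|^2\le2L^2\,t\,\sigma_t(y)^2. \tag{2}$$

**Proposition 1.** *Suppose $\sigma_t(r(x))\le A\varepsilon$ with $A\ge1$. Let the leader play $x$ in rounds $t+1,\dots,Mt$, where $M=\lceil(2A)^{2/(1-a)}\rceil$, and let $\hat y$ be the average response in these rounds. Then*
$$\sigma_{Mt}(r(x))\le\varepsilon,\qquad\|\hat y-r(x)\|\le2L\varepsilon,$$
*and the price is at most $C\log(2A)$.*

*Proof.* The new rounds add nothing to the sum defining $\sigma(r(x))$. Thus $\sigma_{Mt}(r(x))^2\le M^{a-1}\sigma_t(r(x))^2\le\varepsilon^2$. By Jensen's inequality and (2), $\|\hat y-r(x)\|^2\le2L^2\varepsilon^2M/(M-1)\le4L^2\varepsilon^2$. ∎

We call this procedure a *hold at $x$ with precision $\varepsilon$*. For $\varepsilon\le1$, the choice $A=3L/\varepsilon$ is always valid and corresponds to the simulation in [7]. A hold is much cheaper when its best response is close to that of the preceding hold.

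### B. Computing an Inexact Gradient

Let $\hat y$ and $\hat y_v$ come from holds with precision $\delta^2$ at $x$ and $x+\delta v$, where $\|v\|\le1$. By Proposition 1 and Assumption 2,
$$\|(\hat y_v-\hat y)/\delta-Dr(x)v\|\le5L\delta. \tag{3}$$
Given an estimate $\hat J$ of $Dr(x)$, put $g=D_1f_1(x,\hat y)+\hat J^\top D_2f_1(x,\hat y)$. If $\|\hat y-r(x)\|\le\varepsilon_0$ and $\|\hat J-Dr(x)\|\le\varepsilon_1$, then Assumptions 1 and 2 give
$$\|g-\nabla f(x)\|\le2L^2\varepsilon_0+\big(\|D_2f_1(x,r(x))\|+L\varepsilon_0\big)\varepsilon_1. \tag{4}$$

Set $R_k=(1-\frac1{2L^2})^k$ and $\beta=1/(30L^4)$. Start from $x^0=0$ and $\hat J_{-1}=0$. Iteration $k$ has three steps.

1. Choose an orthonormal basis $v_1,\dots,v_n$ with $\hat J_{k-1}v_i=0$ for $i>d$. This is possible because $\hat J_{k-1}$ has rank at most $d$.
2. Let $\delta=\beta R_k/\sqrt n$. With precision $\delta^2$, hold at $x^k$, then at $x^k+\delta v_i$ for $i>d$, and then at $x^k+\delta v_i$ for $i\le d$. Define $\hat J_k$ by $\hat J_kv_i=(\hat y_{v_i}-\hat y)/\delta$.
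3. Set $x^{k+1}=\Pi(x^k-g/L)$, where $\Pi$ projects onto the ball of radius $1/2$.

The holds with $i>d$ use $A=11L\sqrt n/\beta$. The others use $A=3L/\delta^2$. The point of step 1 is that the follower barely responds in directions $v_i$ with $i>d$, so probing them gives him little surplus.

## IV. Main Results

Section IV-A analyzes the algorithm above. Sections IV-B and IV-C improve its dependence on the accuracy and on the dimension under further conditions. Section V proves the matching lower bound.

### A. Upper Bounding the Number of Rounds

**Theorem 1.** *Under Assumptions 1–4, for every $\eta\in(0,1/2]$,*
$$\log T(\eta)\le C\big(d\log\tfrac1\eta+n\log(2n)\big)\log\tfrac1\eta .$$

*Proof.* The map $x\mapsto x-\nabla f(x)/L$ is $(1-L^{-2})$-Lipschitz on $X$ and fixes $x^\star$. Hence
$$\|x^k-x^\star\|\le R_k\ \text{ and }\ \|g-\nabla f(x^k)\|\le\frac{R_k}{2L}\quad\Longrightarrow\quad\|x^{k+1}-x^\star\|\le R_{k+1}. \tag{5}$$
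We prove by induction that $\|x^k-x^\star\|\le R_k$ and $\|\hat J_{k-1}-Dr(x^k)\|\le4LR_k$. Both hold for $k=0$.

For $i>d$, the second inequality gives
$$\|r(x^k+\delta v_i)-r(x^k)\|\le4LR_k\delta+L\delta^2/2\le5L\sqrt n\,\delta^2/\beta .$$
Each hold ends with $\sigma\le\delta^2$ at its own best response, and $\sigma$ is 1-Lipschitz. So $A=11L\sqrt n/\beta$ is valid for the holds with $i>d$. Proposition 1 and (3) now give
$$\|\hat y-r(x^k)\|\le2L\beta R_k,\qquad\|\hat J_k-Dr(x^k)\|\le5L\beta R_k. \tag{6}$$
By (4), the gradient error is at most $5L^3\beta R_k\le R_k/(2L)$, so (5) applies. Moreover,
$$\|\hat J_k-Dr(x^{k+1})\|\le R_k+L(R_k+R_{k+1})\le4LR_{k+1},$$
which completes the induction.

Stop at the first $k$ with $LR_k^2/2\le\eta$. This takes at most $C\log(1/\eta)$ iterations. Each has $d+1$ holds of price at most $C\log(n/\eta)$ and $n-d$ holds of price at most $C\log(2n)$. Adding the prices proves the theorem. ∎

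Committing to the output also controls the leader's actual cost.

**Proposition 2.** *For $T'\ge T$, we have $V_{T'}\le E_T+C\big(T/T'+(T')^{a-1}\big)^{1/2}$.*

*Proof.* Run any strategy for $T$ rounds and then play its output $\hat x$. Let $\epsilon_t=\|y_t-r(x_t)\|$. Inequality (2) with $y=r(\hat x)$ gives $\sum_{t\le T'}\epsilon_t^2\le C(T+(T')^a)$. Assumption 1 gives $f_1(x_t,y_t)\le f(x_t)+L\epsilon_t+L\epsilon_t^2/2$, and $0\le f-f^\star\le2L$ on $X$. Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

The same argument shows that a leader who knows $f_2$, and plays $x^\star$ throughout, has average excess cost $O(T^{(a-1)/2})$.

### B. Bounded Sensitivity

The leading term in Theorem 1 comes from measuring $Dr$ more precisely at every iteration. The condition of [1] makes this unnecessary.

**Corollary 1.** *Suppose in addition that $\|D_2f_1(x,r(x))\|\le L\|\nabla f(x)\|$ on $X$. Then $T(\eta)\le(2n)^{Cn}\eta^{-C}$ for $\eta\in(0,1/2]$.*

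*Proof.* Let $k_0$ be the first index with $R_{k_0}\le\beta$. Run iterations $0,\dots,k_0$ as before, at total price $Cn\log(2n)$. For $k>k_0$, reuse $\hat J_{k_0}$ and perform a single hold, at $x^k$ with precision $\beta R_k$.

Inductively, (4) holds with $\varepsilon_0=2L\beta R_k$, $\varepsilon_1=3L\beta$, and $\|D_2f_1(x^k,r(x^k))\|\le L^2R_k$. The gradient error is at most $10L^3\beta R_k\le R_k/(2L)$, so (5) applies.

The first of these holds has constant price because its precision is a constant. Before each later one, $\sigma(r(x^k))\le\beta R_{k-1}+L(R_{k-1}+R_k)\le4LR_k$, so $A=4L/\beta$ is valid. There are at most $C\log(1/\eta)$ such holds. ∎

### C. Exploring with Feedback

The bound of Theorem 1 is exponential in $n$ even when $m=1$. To remove this, the leader cancels the effect of each probe by integral control and reads the derivative from her own control effort. The analysis is a passivity argument in the sense of [14].

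**Assumption 5.** $m<n$, and the $m$ singular values of $Dr(x)$ are at least $1/L$ on $X$. The cost $f_2$ is twice continuously differentiable, and for each $y$ the derivative of $x\mapsto D_2f_2(x,y)$ is $L$-Lipschitz.

**Proposition 3.** *Under Assumptions 1–5, there is a constant $C_1\ge L$ with the following property. Let $\|x\|\le1/2$, $J=Dr(x)$, $\Lambda\ge1$, and $\Delta=C_1\Lambda\sqrt n\,\delta\le1/2$. Suppose that after round $t_0\ge1$ the leader knows $\hat y$ and $W\in\mathbb R^{n\times m}$ with*
$$\|\hat y-r(x)\|\le\Delta^2,\qquad\|JW-I\|\le\Delta^2,\qquad\|W\|\le\Lambda .$$
*Then, at price $C\log(n/\Delta)$, she can compute $\hat J$ with $\|\hat J-J\|\le Cn^{5/2}\Lambda^2\delta$.*

*Proof.* Put
$$\tau=t_0\lceil\Delta^{-4/(1-a)}\rceil,\qquad\alpha=\frac{\delta^2}{\tau\Delta^4},\qquad\Gamma=n\tau\Delta^4=\frac{n\delta^2}\alpha .$$
Then $\alpha\le1/(4L^2)$, $t_0\le\Gamma$, and $(t_0+n\tau)^a\le2\Gamma$.

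The leader uses $n$ consecutive windows of $\tau$ rounds, which has the stated price. Let $e_i$ be the $i$-th coordinate vector. She starts window $i$ with $\zeta=0\in\mathbb R^m$. In round $s$ she plays and updates by
$$x_s=x+\delta e_i-W\zeta_s,\qquad\zeta_s^+=\zeta_s+\alpha(y_s-\hat y),$$
where $\zeta_s^+$ is the state for the next round of the window. Column $i$ of $\hat J$ is the average of $\zeta_s/\delta$ over window $i$.

Write $z_s=\delta Je_i-\zeta_s$, $z_s^+=\delta Je_i-\zeta_s^+$, and $\ell_s=f_2(x_s,\cdot)$. Let $H$ be the Hessian of $f_2(x,\cdot)$ at $r(x)$, and let $\|z\|_H^2=z^\top Hz$. We show by induction that $\|\zeta_s\|\le\Delta/(2\Lambda)$, which implies $\|x_s-x\|\le\Delta$ and $x_s\in X$. Suppose this holds through round $t$. No constant before the choice of $C_1$ below depends on $C_1$.

Differentiating the identity $D_2f_2(x,r(x))=0$ shows that $D_2f_2(\cdot,r(x))$ has derivative $-HJ$ at $x$. Therefore $g_s=\nabla\ell_s(\hat y)$ satisfies
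$$\|g_s+Hz_s\|\le3L\Delta^2. \tag{7}$$
Let $v_s=y_s-\hat y$. Since $z_s^+=z_s-\alpha v_s$,
$$-\langle Hz_s,v_s\rangle=\frac{\|z_s^+\|_H^2-\|z_s\|_H^2}{2\alpha}-\frac\alpha2\|v_s\|_H^2 .$$
Strong convexity gives $\ell_s(y_s)-\ell_s(\hat y)\ge\langle g_s,v_s\rangle+\|v_s\|^2/(2L)$. Using (7), $\alpha\le1/(4L^2)$, and Young's inequality, we obtain
$$\ell_s(y_s)-\ell_s(\hat y)\ge\frac{\|z_s^+\|_H^2-\|z_s\|_H^2}{2\alpha}-C\Delta^4 .$$
Each window starts with $\|z\|_H^2\le L^3\delta^2$. Telescoping within the windows gives
$$\sum_{t_0<s\le t}\big(\ell_s(y_s)-\ell_s(\hat y)\big)\ge\frac{\|z_t^+\|^2}{2L\alpha}-C\Gamma. \tag{8}$$

Next apply (1) with comparator $\hat y+u$, where $\|u\|\le\Delta^2$. Each round $s\le t_0$ has $\ell_s(y_s)-\ell_s(\hat y+u)\ge-C$. By smoothness, the left side of (8) is therefore at most $\langle G_t,u\rangle+C\Gamma$, where $G_t=\sum_{t_0<s\le t}g_s$. Minimizing over $u$ yields
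$$\frac{\|z_t^+\|^2}{2L\alpha}+\Delta^2\|G_t\|\le C_2\Gamma. \tag{9}$$
Thus $\|\zeta_t^+\|\le(L+\sqrt{2LC_2})\sqrt n\,\delta$. The choice $C_1=2(L+\sqrt{2LC_2})$ closes the induction.

Finally, (9) at the two ends of a window shows that the average of $g_s$ over that window has norm at most $2C_2n\Delta^2$. By (7), the average of $z_s$ has norm at most $Cn\Delta^2$. Each column of $\hat J-J$ therefore has norm at most $Cn\Delta^2/\delta\le Cn^2\Lambda^2\delta$. ∎

**Theorem 2.** *Under Assumptions 1–5, $\log T(\eta)\le Cm\log(n/\eta)\log(1/\eta)$ for $\eta\in(0,1/2]$.*

*Proof.* Run the iteration of Theorem 1 to accuracy $\eta/2$. This takes $k_*\le C\log(1/\eta)$ iterations. We only change how (6) is obtained. Let
$$p=\frac\eta{8Lk_*},\qquad\Lambda=\frac{2Ln^{5/2}}{p^2},\qquad\delta=\frac{cR_k}{n^{5/2}\Lambda^2},$$
with $c$ small, and define $\Delta$ as in Proposition 3.

At iteration $k$, draw a fresh $n\times m$ standard Gaussian matrix $Z$ and put $U=(p/n)Z$. By Markov's inequality, $\|U\|\le1$ with probability at least $1-p$.

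Write $J=Dr(x^k)=(JJ^\top)^{1/2}O$, where $O$ has orthonormal rows. Then $OZ$ is an $m\times m$ standard Gaussian matrix. Its least singular value is at least $m^{-1/2}$ times the least distance from a column to the span of the others. Each such distance is distributed as $|N(0,1)|$. So this singular value is at least $pn^{-3/2}$ with probability at least $1-p$. On the two events together, the least singular value of $JU$ is at least $2/\Lambda$.

Let $\delta'=\Delta^2/(5L\Lambda\sqrt n)$. Hold with precision $(\delta')^2$ at $x^k$ and at the $m$ points $x^k+\delta'Ue_j$. By (3), this gives a matrix $B$ with $\|B-JU\|\le\Delta^2/\Lambda$, so $\|B^{-1}\|\le\Lambda$. Then $W=UB^{-1}$ and the response $\hat y$ at $x^k$ satisfy the hypotheses of Proposition 3. For small $c$, that proposition yields (6).

All of $\Lambda$, $1/\Delta$, and $1/\delta'$ are at most $(n/\eta)^C$, so an iteration has price at most $Cm\log(n/\eta)$. If a step is undefined or would leave $X$, the leader stops and outputs $0$. Some random event fails with probability at most $2pk_*$, which adds at most $4Lpk_*=\eta/2$ to the expected error. ∎

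## V. Tightness of the Error Bound

We construct a no-regret follower who, in $T$ rounds, reveals only about $\log T/\log K$ values of a hidden function $h$. Here $1/K$ bounds the slope of $h$. A small slope lets him stay silent longer, but also makes $h$ matter less to the leader. Balancing these effects produces the rate.

### A. A Hidden Function

Fix an integer $K\ge32$ and put $\lambda=1/K$. Let $\chi(w)$ be a fixed smooth function of $\|w\|$ that equals $1$ for $\|w\|\le1/2$ and $0$ for $\|w\|\ge1$. For $u\in\mathbb R^d$, let $\psi_u(w)=-\langle u,w\rangle\chi(w)$. Then $\|\nabla^2\psi_u\|\le C_0\|u\|$ for an absolute constant $C_0$.

Let $\nu\le\min\{1/4,1/(2C_0)\}$ be a small absolute constant, and put $q=\nu/400$. Draw $u_0,\dots,u_{N-1}$ independently and uniformly from the unit ball of $\mathbb R^d$. Define
$$\rho_k=\lambda q^k,\qquad c_0=0,\qquad c_{k+1}=c_k+\nu\rho_ku_k,$$
$$h_k(w)=\nu\rho_k^2\,\psi_{u_k}\Big(\frac{w-c_k}{\rho_k}\Big),\qquad h=\sum_{k<N}h_k,\qquad F(w)=\tfrac12\|w\|^2+h(w).$$
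Let $B_k$ be the open ball with center $c_k$ and radius $\rho_k$.

The function $h_k$ vanishes outside $B_k$. It is affine on the concentric ball of half the radius, which contains $B_{k+1}$. So at each point at most one $h_k$ has a nonzero Hessian, and
$$\|\nabla^2h\|\le C_0\nu\le\tfrac12,\qquad\|\nabla h\|\le\lambda,\qquad|h|\le\lambda^2 .$$
On $B_N$ we have $\nabla F(w)=w-c_N$. Thus $c_N$ minimizes $F$, and $F-\min F\ge\rho_N^2/4$ outside $B_N$.

The next statement is a query lower bound of the classical nested type [10]; see [11] for related bounds with exact values. We include a proof of the form we need.

**Proposition 4.** *If a randomized algorithm evaluates $h$ at $Q<Nd/4$ adaptively chosen points and outputs $\hat w$, then $\mathbb E[F(\hat w)-\min F]\ge\rho_N^2/8$.*

*Proof.* We first bound the chance of locating a single vector. Let $u$ be uniform in the unit ball, and let $\hat u$ be computed from $j\le d/2$ adaptive linear measurements of $u$. We claim that
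$$\Pr\big(\|\hat u-u\|\le\theta\big)\le4^{-d},\qquad\theta=1/400. \tag{10}$$
The unit ball has volume at least $(2/\sqrt d)^d$. So the uniform density is at most $3^d$ times the density of $N(0,I/d)$. Under this Gaussian law, and given the measurements, $u$ still has at least $d-j$ independent $N(0,1/d)$ coordinates in a suitable orthonormal basis. Markov's inequality bounds the Gaussian probability by
$$e^{d/2}\,\mathbb E\exp\big(-d\|\hat u-u\|^2/(2\theta^2)\big)\le e^{d/2}\theta^{d-j}\le(e\theta)^{d/2}.$$
Since $9e\theta\le1/16$, (10) follows.

Regard the output as query $Q+1$. Let $\tau_k$ be the index of the first query in $B_k$, or $\infty$ if there is none. Call level $k<N$ *fast* if $\tau_k<\infty$ and $\tau_{k+1}<\tau_k+\lceil d/2\rceil$.

Condition on the algorithm's randomness and on $u_0,\dots,u_{k-1}$. These determine $\tau_k$ and the run up to the choice of that query. Up to the choice of query $\tau_{k+1}$, the run agrees with the run on $h_0+\dots+h_k$. In the latter run, each answer is determined by one linear measurement of $u_k$. A point $w$ lies in $B_{k+1}$ only if $(w-c_k)/(\nu\rho_k)$ is within $\theta$ of $u_k$. Apply (10) to queries $\tau_k+j$ for $0\le j<\lceil d/2\rceil$. It shows that level $k$ is fast with probability at most $d\,4^{-d}\le1/4$.

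By Markov's inequality, at most $N/2$ levels are fast with probability at least $1/2$. On this event, a finite $\tau_N$ would satisfy $\tau_N\ge1+Nd/4>Q+1$. Hence $\hat w\notin B_N$ on this event. ∎

### B. The Game and the Follower

Write $x=(x',x'')$ and $y=(y',y'')$ with $x',y'\in\mathbb R^d$. Let $\Phi(w)=w-h(w)e_1$, and define
$$f_1(x,y)=\tfrac12\|y'\|^2+\langle e_1,y'-x'\rangle+\tfrac12\|x''\|^2,$$
$$f_2(x,y)=\tfrac12\|\Phi(y')-x'\|^2+\tfrac12\|y''\|^2 .$$
The leader's cost does not depend on $h$. The map $\Phi$ is a diffeomorphism that equals the identity outside $B_0$, so it maps $B_0$ onto itself. We have
$$r(x)=(\Phi^{-1}(x'),0),\qquad f(x)=F(\Phi^{-1}(x'))+\tfrac12\|x''\|^2,\qquad f^\star=\min F .$$

We check the assumptions; all $O(\nu)$ terms have absolute constants. Since $\|D\Phi-I\|$ and $\|D^2\Phi\|$ are $O(\nu)$, the same holds for $\Phi^{-1}$. Since $\|\nabla F\|\le2$ on the unit ball, the chain rule gives $\nabla^2f=I+O(\nu)$ on $X$. The Hessian of $f_2$ in $y'$ is
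$$D\Phi^\top D\Phi-\langle e_1,\Phi(y')-x'\rangle\nabla^2h(y')=I+O(\nu),$$
because the second term vanishes outside $B_0$. Finally, $\|x^\star\|\le\lambda$, $\|D_2f_1(x,r(x))\|\le2$, and $D_2f_2$ is affine in $x$. So for small $\nu$, Assumptions 1–4 hold with $L=10$, as does Assumption 5 when $m<n$.

The follower always plays $y''=0$, so from now on $y_t$ denotes his first $d$ coordinates. Let $\bar y_t$ be the average of $y_1,\dots,y_t$. He keeps an *anchor*
$$b_1=0,\qquad b_t=\bar y_{K^j}\quad\text{for }K^j<t\le K^{j+1},\ j\ge0 .$$
In round $t$ he forms a forecast $p_t$ of $x_t'$ in the unit ball. If he sees the leader's action, he takes $p_t=x_t'$. He then plays $y_t=Y_t(p_t)$, where $Y_t(p)$ solves
$$y=p+\big(h(b_t)+\lambda\|y-b_t\|\big)e_1. \tag{11}$$
The right side is a contraction in $y$, so $Y_t$ is well defined and continuous. By induction, $\|y_t\|\le2$. Since $h$ is $\lambda$-Lipschitz,
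$$\Phi(y_t)=p_t+\gamma_te_1,\qquad0\le\gamma_t\le2\lambda\|y_t-b_t\|, \tag{12}$$
where $\gamma_t=h(b_t)-h(y_t)+\lambda\|y_t-b_t\|$.

**Proposition 5.** *For every sequence of forecasts, every $t$, and every $w\in\mathbb R^d$,*
$$\tfrac12\sum_{i\le t}\big(\|\Phi(y_i)-p_i\|^2-\|\Phi(w)-p_i\|^2\big)\le1 .$$
*In particular, the follower with $p_t=x_t'$ has regret at most $1$ at all times.*

*Proof.* Let $S_t=\sum_{i\le t}\|y_i-\bar y_t\|^2$. Take $s=K^j<t\le Ks$. Let $\mu$ be the mean of $y_{s+1},\dots,y_t$, and let $S'$ be their sum of squared distances to $\mu$. Then
$$\sum_{s<i\le t}\|y_i-b_i\|^2=S'+(t-s)\|\mu-\bar y_s\|^2,$$
$$S_t-S_s=S'+\frac{s(t-s)}t\|\mu-\bar y_s\|^2 .$$
The first quantity is at most $K$ times the second. Summing over $j$ gives $\sum_{i\le t}\|y_i-b_i\|^2\le4+KS_t$ for every $t$. By (12),
$$\sum_{i\le t}\gamma_i^2\le16\lambda^2+4\lambda S_t .$$
On the other hand,
$$\|\Phi(w)-p_i\|^2\ge\tfrac12\|\Phi(w)-\Phi(y_i)\|^2-\gamma_i^2\ge\tfrac12(1-\lambda)^2\|w-y_i\|^2-\gamma_i^2 .$$
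Since $\sum_{i\le t}\|w-y_i\|^2\ge S_t$, the sum in the statement is at most
$$16\lambda^2+\big(4\lambda-\tfrac14(1-\lambda)^2\big)S_t .$$
This is at most $1$ because $\lambda\le1/32$. ∎

### C. A Blind Follower

A blind follower cannot take $p_t=x_t'$. He instead uses the fixed-point forecasting method of Kakade and Foster [12], in the Hilbert space form due to Vovk [13]. Let $\xi_t=x_t'-p_t$.

**Proposition 6.** *There is $\lambda_0(d)>0$ such that, for $\lambda\le\lambda_0(d)$, a deterministic blind forecasting rule gives regret at most $10\sqrt t$ and $\|\sum_{i\le t}\xi_i\|\le5\sqrt t$ for all $t$. The rule depends on $h$ only through its values at the anchors.*

*Proof.* Let $\pi$ be the probability density on $\mathbb R^d$ proportional to $(1+\|\omega\|)^{-d-1}$. Regard the complex space $L^2(\pi)$ as a real Hilbert space. Let $\phi(y)$ be the function $\omega\mapsto e^{\mathrm i\langle\omega,y\rangle}$. The map $\phi$ is continuous, and $\|\phi(y)\|=1$.

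By Fourier inversion, $h(y)=\langle\vartheta,\phi(y)\rangle$ for a vector $\vartheta$ with $\|\vartheta\|^2=\int|\widehat h|^2/\pi$, where the transform is normalized so that $h(y)=\int\widehat h(\omega)e^{\mathrm i\langle\omega,y\rangle}d\omega$. A change of variables gives
$$\int|\widehat h_k|^2/\pi\le\rho_k^3\int|\widehat\psi_{u_k}|^2/\pi .$$
The last integral is bounded in terms of $d$, because $\psi_u$ is smooth, compactly supported, and linear in $u$. Summing the norms over $k$ gives $\|\vartheta\|\le1$ once $\lambda$ is small in terms of $d$.

Define linear maps and partial sums by
$$\mathcal A(y)\xi=\big(\xi,\ \langle y,\xi\rangle,\ \langle e_1,\xi\rangle\phi(y)\big),\qquad Z_t=\sum_{i\le t}\mathcal A(y_i)\xi_i .$$
The field $v(p)=\mathcal A(Y_t(p))^*Z_{t-1}$ is continuous and is known before round $t$. By Brouwer's theorem, the map that projects $p+v(p)$ onto the unit ball has a fixed point. Let $p_t$ be the lexicographically first one. Then $\langle v(p_t),x'-p_t\rangle\le0$ for every $x'$ in the unit ball. Hence
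$$\|Z_t\|^2\le\|Z_{t-1}\|^2+\|\mathcal A(y_t)\xi_t\|^2\le\|Z_{t-1}\|^2+24 .$$
This gives $\|Z_t\|\le\sqrt{24t}$ and the bound on $\sum_i\xi_i$.

The best fixed action $w$ has $\Phi(w)$ equal to the mean of the $x_i'$, so $\|\Phi(w)\|\le1$. The regret equals the sum in Proposition 5 plus
$$\sum_{i\le t}\langle\Phi(w)-\Phi(y_i),\xi_i\rangle=\big\langle(\Phi(w),-1,\vartheta),Z_t\big\rangle\le\sqrt{72t}.$$
It is therefore at most $10\sqrt t$. ∎

### D. The Minimax Rate

**Theorem 3.** *For all $n,m,T\ge1$,*
$$\min\{E_T,V_T\}\ge c\exp\big(-C\sqrt{\log T/d}\big).$$
*This holds even for followers whose regret never exceeds $1$. If $a\ge1/2$ and $T$ is large enough in terms of $d,L,a$, it also holds for blind followers. When $m<n$, both statements remain true under Assumption 5.*

*Proof.* Choose
$$K=\max\big\{32,\lceil e^{\sqrt{\log T/d}}\rceil\big\},\qquad Q=1+\lceil\log_KT\rceil,\qquad N=\lfloor4Q/d\rfloor+1 .$$
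Then $N\le9+4\sqrt{\log T/d}$, and so
$$\rho_N^2/8=K^{-2}q^{2N}/8\ge c\exp\big(-C\sqrt{\log T/d}\big).$$

Fix any leader strategy. The follower uses $h$ only at his anchors, so $T$ rounds of play can be simulated with $Q$ adaptive evaluations of $h$. Let the simulation output $y_t$ for a uniformly random $t\le T$. Proposition 4 gives
$$\mathbb E\Big[\frac1T\sum_{t\le T}F(y_t)\Big]-f^\star\ge\rho_N^2/8 .$$
By (12), $\langle e_1,y_t-p_t\rangle=h(y_t)+\gamma_t\ge h(y_t)$. Therefore
$$f_1(x_t,y_t)\ge F(y_t)-\langle e_1,\xi_t\rangle .$$

If the follower sees $x_t$, then $\xi_t=0$. If he is blind and $T$ is large, then $\lambda\le\lambda_0(d)$. By Proposition 6, the last term then changes the average by at most $5/\sqrt T$, which is at most $\rho_N^2/16$ for large $T$. In either case, some realization of $h$ gives the stated bound on $V_T$.

For $E_T$, apply Proposition 2 with $T'=\lceil(C_3T)^{4/(1-a)}\rceil$. Its proof applies to any subclass of games and followers, and gives $E_T\ge V_{T'}-C/(C_3T)$. If the constant $C_3$ is large enough, the subtracted term is at most half the lower bound on $V_{T'}$, for all $T$ and $d$. The claim follows because $\log T'\le C(1+\log T)$. ∎

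**Theorem 4.** *Under Assumptions 1–4, there is $T_0=T_0(n,m,L,a)$ such that, for $T\ge T_0$, both $E_T$ and $V_T$ lie between*
$$\exp\big(-C\sqrt{\log T/d}\big)\qquad\text{and}\qquad\exp\big(-c\sqrt{\log T/d}\big).$$
*If $a\ge1/2$, the same is true for blind followers. Moreover, for all $n,m$ and $\eta\le c$, we have $\log T(\eta)\ge c\,d\log^2(1/\eta)$. If also $\eta\le1/n$, and either $m\ge n$ or Assumption 5 holds, then $\log T(\eta)=\Theta(d\log^2(1/\eta))$.*

*Proof.* All the lower bounds follow from Theorem 3.

For the upper bound on $E_T$, take $\eta=\exp(-c\sqrt{\log T/d})$ in Theorem 1. For large $T$ we have $\log(1/\eta)\ge n\log(2n)$, so $T(\eta)\le T$ when $c$ is small. Proposition 2 then gives $V_T\le E_{\lfloor\sqrt T\rfloor}+CT^{-(1-a)/4}$, which has the same form.

The last claim follows from Theorem 1 when $m\ge n$, and from Theorem 2 under Assumption 5. ∎

## VI. Conclusions

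Under Assumptions 1–4, a leader who knows only a polynomial bound on the follower's regret can solve the game. Her optimal worst-case error is $\exp(-\Theta(\sqrt{\log T/\min\{n,m\}}))$ for large $T$, which decays more slowly than any power of $T$. In terms of accuracy, she needs order $d\log(1/\eta)$ precise measurements, and each multiplies the length of the interaction by a power of $1/\eta$. Bounded sensitivity restores a polynomial rate, and under Assumption 5 feedback removes the exponential dependence on the leader's dimension.

The lower bound is a minimax statement: the hard game and follower depend on the horizon, and particular learning algorithms may be easier to lead. We have not determined how the constants depend on the condition numbers, or whether the term $n\log(2n)\log(1/\eta)$ in Theorem 1 can be removed without Assumption 5.

## References

[1] Y. Li and S. Han, "Solving strongly convex and smooth Stackelberg games without modeling the follower," arXiv:2303.06192, 2023.

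[2] T. Fiez, B. Chasnov, and L. Ratliff, "Implicit learning dynamics in Stackelberg games: Equilibria characterization, convergence analysis, and empirical study," ICML, 2020.

[3] T. Zrnic, E. Mazumdar, S. S. Sastry, and M. I. Jordan, "Who leads and who follows in strategic classification?" NeurIPS, 2021.

[4] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, and E. Mazumdar, "Follower agnostic methods for Stackelberg games," arXiv:2302.01421, 2023.

[5] N. Haghtalab, C. Podimata, and K. Yang, "Calibrated Stackelberg games: Learning optimal commitments against calibrated agents," NeurIPS, 2023.

[6] Y. Deng, J. Schneider, and B. Sivan, "Strategizing against no-regret learners," NeurIPS, 2019.

[7] W. Brown, J. Schneider, and K. Vodrahalli, "Is learning in games good for the learners?" NeurIPS, 2023.

[8] Y. Zhang, Y.-A. Ma, and E. Mazumdar, "Learning to steer learners in games," arXiv:2502.20770, 2025.

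[9] N. Ananthakrishnan, Y. Dagan, and K. Yang, "Learning local Stackelberg equilibria from repeated interactions with a learning agent," arXiv:2510.22471, 2025.

[10] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, "Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems," arXiv:2610.00345, 2026.

[12] S. M. Kakade and D. P. Foster, "Deterministic calibration and Nash equilibrium," COLT, 2004.

[13] V. Vovk, "Non-asymptotic calibration and resolution," *Theoretical Computer Science*, vol. 387, 2007.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
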